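# Clustering Matches Classification for Gaussian Mixtures with Arbitrary Covariances in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that class labels are asymptotically unnecessary for Gaussian mixtures. Take any supervised method that has a small error rate $\epsilon$ when trained on $n$ labeled observations. We turn it into a method that uses $(1+\eta)n$ unlabeled observations, finds the number of clusters, and has error rate at most $(1+\eta)\epsilon$, up to a remainder smaller than any inverse power of the sample size. The means, the covariance matrices and the dimension are arbitrary, and the constants depend only on $\eta$ and a lower bound on the mixing weights. Consequently the minimax risks of clustering and classification are comparable over every family of such mixtures. The method tests a classifier on an ellipsoid in the affine subspace generated by each proposed cluster. Its analysis rests on a dimension-free sampling theorem for these ellipsoids.

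*Key words and phrases:* Affine subspace, exact recovery, Gaussian mixture, high dimension, low sample size data, number of clusters.

## 1. Introduction

When can a sample be clustered accurately if its dimension $d$ may far exceed its size $N$ and its variables are correlated? Ahn, Lee, and Yoon (2012) approached this high dimension, low sample size (HDLSS) problem through a supervised method. They took the maximal data piling classifier of Ahn and Marron (2010) and searched for the labels that maximize the distance between the affine subspaces of the two classes. They proved consistency for fixed $N$ and weakly dependent variables as $d\to\infty$. They also remarked that clustering needs stronger conditions than classification.

How much stronger has since been studied one model at a time. Ndaoud (2022) showed that, for two spherical Gaussian components, the supervised and unsupervised problems have the same error exponent. Chen and Yang (2021) extended his exact recovery threshold to several components. For two components with a common unknown covariance, Davis, Díaz, and Wang (2021) attained the optimal exponent when $N/(d\log N)\to\infty$. Unequal covariances were treated by Chen and Zhang (2021) in fixed or slowly growing dimension. Huang and Gu (2025) treated them in high dimension, for separated means and eigenvalues of comparable size. Supervised theory covers further structures, such as strong spikes and sparse differences between precision matrices (Chang, Ahn, and Jung (2021); Minsker, Ndaoud, and Shen (2021); Cai and Zhang (2021)).

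In this paper we answer the question for all Gaussian mixtures and all supervised methods at once. Whenever the supervised error is small, the absence of labels costs at most a factor $1+\eta$ in sample size and a factor $1+\eta$ in error. The supervised method is used as a black box and may exploit any structure. The components may differ in mean, in covariance, or only in the subspaces that support them. The result is statistical: our procedure searches over all labelings and takes exponential time.

We start from the idea of Ahn, Lee, and Yoon (2012) that a cluster is represented by its affine subspace. That subspace contains an ellipsoid through the data vectors, and every point of the ellipsoid has the same distribution as an observation from the cluster. A good classifier is therefore nearly constant on it. We prove a strong converse: a classifier that cuts a Gaussian component also cuts the ellipsoid, with a failure probability small enough to survive the search over labelings.

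Several earlier ideas enter. Tibshirani and Walther (2005) validate clusters by prediction, and Balasubramanian, Donmez, and Lebanon (2011) estimate the risk of linear classifiers without labels. Enumerating the labels of a sample is a standard device in density estimation, where of order $d^2$ observations are needed (Ashtiani et al. (2020)). The invariance behind the ellipsoid goes back to Kac (1939). It underlies rotation tests (Langsrud (2005)) and dimension-free tests for Gaussian quantum states (Briët et al. (2026)). The closest relative of our sampling theorem is that of Klartag and Regev (2011).

Section 2 describes the method. Section 3.1 compares it with supervised learning, and Section 3.2 gives the sampling theorem and a criterion for the number of clusters. Section 4 contains two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Clustering with a Supervised Learner

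### 2.1. The data ellipsoid

For $k\ge3$ let
$$\mathbb S_k=\{\mathbf u\in\mathbb R^k:\mathbf 1'\mathbf u=1,\ \|\mathbf u\|=1\}.$$
This is a sphere of dimension $k-2$ that contains the coordinate vectors. If $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_k]$ is a $d\times k$ data matrix, then $\{\mathbf{Xu}:\mathbf u\in\mathbb S_k\}$ is a possibly degenerate ellipsoid. It passes through the data vectors and lies in their affine subspace. For a Borel set $B\subset\mathbb R^d$, define the *leakage* of $\mathbf X$ into $B$ by
$$\phi_B(\mathbf X)=P_{\mathbf u}(\mathbf{Xu}\in B),\qquad \mathbf u\text{ uniform on }\mathbb S_k. \tag{2.1}$$

Let $\mathcal O_k$ be the group of $k\times k$ orthogonal matrices that fix $\mathbf 1$. It contains the permutation matrices and acts transitively on $\mathbb S_k$, and $\phi_B(\mathbf{XR})=\phi_B(\mathbf X)$ for $\mathbf R\in\mathcal O_k$. If the columns of $\mathbf X$ are independent $\mathcal N_d(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, then $\mathbf{XR}$ has the law of $\mathbf X$, and $\mathbf{Xu}\sim\mathcal N_d(\boldsymbol\mu,\boldsymbol\Sigma)$. Thus the leakage is an unbiased estimate of the probability of $B$.

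### 2.2. Clustering by leakage

Write $[m]=\{1,\ldots,m\}$. Fix $\alpha\in(0,1/2]$ and $\eta\in(0,1]$, and put $K_0=\lfloor1/\alpha\rfloor$. Let $\mathcal G(d,\alpha)$ be the set of laws $P$ of a pair $(\mathbf x,\ell)$ such that, for some $K\le K_0$, the label $\ell$ takes values in $[K]$ and
$$P(\ell=c)=w_c\ge\alpha,\qquad \mathbf x\mid\ell=c\ \sim\ P_c=\mathcal N_d(\boldsymbol\mu_c,\boldsymbol\Sigma_c),\qquad c\in[K].$$
The matrices $\boldsymbol\Sigma_c$ may be singular. The pairs $(\mathbf x_i,\ell_i)$, $i\in[N]$, are independent with law $P$, and only the $\mathbf x_i$ are observed.

For a classifier $f:\mathbb R^d\to[K_0]$, let
$$\operatorname{err}(f)=P(f(\mathbf x)\ne\ell),\qquad \overline{\operatorname{err}}(f)=\min_\sigma\operatorname{err}(\sigma\circ f),$$
where $\sigma$ ranges over the permutations of $[K_0]$. A *learner of size $n$* is any jointly measurable map from $(\mathbb R^d\times[K_0])^n$ to classifiers. Let $\xi$ denote the random error rate of the learner trained on $n$ independent labeled pairs from $P$. A randomized learner is handled by drawing its seed once and conditioning on it.

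Suppose that $N\ge(1+\eta)n$. Divide $[N]$ into $b=\lceil3/\eta\rceil$ folds whose sizes differ by at most one. For large $N$, at least $n$ observations lie outside each fold. Given a labeling $\mathbf z\in[K_0]^N$ and a fold $V$, let $f_{\mathbf z,V}$ be the learner trained on the first $n$ observations outside $V$, with labels taken from $\mathbf z$. Put $V_j=\{i\in V:z_i=j\}$. By the leakage of a subset of $V_j$ we mean the leakage of its data matrix into $\{f_{\mathbf z,V}\ne j\}$.

The procedure uses constants $k_0,k_1,\epsilon_1$ that depend only on $(\alpha,\eta)$ and are specified in the Appendix. Call $\mathbf z\in[\tilde K]^N$ *$\tilde K$-admissible* if, for every fold $V$ and every $j\in[\tilde K]$,

(a) $|V_j|\ge\alpha|V|/2$;

(b) the average leakage of the $k_0$-subsets of $V_j$ is at most $\epsilon_1$.

To choose among admissible labelings, we estimate the error at several resolutions. Let $\hat e_1(\mathbf z,V)$ be the proportion of $i\in V$ with $f_{\mathbf z,V}(\mathbf x_i)\neq z_i$. For $k_1\le k\le N^{1/5}$, let
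$$\hat e_k(\mathbf z,V)=\sum_{j}\frac{|V_j|}{|V|}\times\{\text{median leakage of the $k$-subsets of }V_j\}.$$
Put $a_1=N^{-1/2}$, and $a_k=\exp(-k^{1/3})$ for $k>1$. The score of $\mathbf z$ is
$$S(\mathbf z)=\max_V\ \max_{k=1\text{ or }k_1\le k\le N^{1/5}}\{\hat e_k(\mathbf z,V)-a_k\}. \tag{2.2}$$

> **Summary**
>
> *To learn a classifier:*
>
> 1. Let $\hat K$ be the largest $\tilde K\le K_0$ for which a $\tilde K$-admissible labeling exists. If there is none, return $\hat K=1$ and $\hat f\equiv1$.
> 2. Let $\hat{\mathbf z}$ minimize (2.2) among the $\hat K$-admissible labelings. Return $\hat f=f_{\hat{\mathbf z},V}$ for the first fold $V$.
>
> *To cluster the sample:*
>
> 3. Divide $[N]$ into $\lceil10/\eta\rceil$ nearly equal blocks $U_1,U_2,\ldots$. For each $s\ge2$, obtain $\hat f_s$ by applying Steps 1 and 2, with $\eta/2$ in place of $\eta$, to the data outside $U_1\cup U_s$.
> 4. For $s\ge3$, permute the values of $\hat f_s$ to maximize its agreement with $\hat f_2$ on $U_1$. Label $U_s$ by $\hat f_s$ for $s\ge2$, and label $U_1$ by $\hat f_2$. Call the result $\hat{\boldsymbol\ell}$.

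## 3. Theoretical Properties

### 3.1. Comparison with supervised learning

Let $\boldsymbol\ell$ be the true label vector and put $\xi^*=\max_V\operatorname{err}(f_{\boldsymbol\ell,V})$. This is the maximum of $b$ random variables, each distributed as $\xi$. Write $\rho_N=\exp(-N^{1/16})$.

**Theorem 1.** *There are $\epsilon_0>0$ and $N_0$, depending only on $(\alpha,\eta)$, such that the following holds. Take any $d$, any learner of size $n$, any $P\in\mathcal G(d,\alpha)$, and any $N\ge\max\{(1+\eta)n,N_0\}$. Outside an event of probability at most $\rho_N$, the inequality $\xi^*\le\epsilon_0$ implies that $\hat K=K$ and*
$$\overline{\operatorname{err}}(\hat f)\le(1+\eta)\,\xi^*+\rho_N. \tag{3.1}$$
*Moreover, whatever the accuracy of the learner,*
$$P(\hat K>K)\le bK_0e^{-N}. \tag{3.2}$$

The procedure is not told the error rate of the learner. Theorem 2 transfers the result to the sample itself. The loss of a labeling is $\mathcal L(\mathbf z)=\min_\sigma N^{-1}\#\{i:\sigma(z_i)\ne\ell_i\}$.

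**Theorem 2.** *There are $C$, $\epsilon_2>0$ and $N_0$, depending only on $(\alpha,\eta)$, such that in the setting of Theorem 1*
$$E\mathcal L(\hat{\boldsymbol\ell})\le C\,E\xi+C\rho_{N/2}. \tag{3.3}$$
*For each $\epsilon\le\epsilon_2$ there is also an event $\Omega$ with $P(\Omega^c)\le C\,P(\xi>\epsilon)$ and*
$$E\{\mathcal L(\hat{\boldsymbol\ell})1_\Omega\}\le(1+\eta)\epsilon+C\rho_{N/2}. \tag{3.4}$$

In particular, consider any sequence of problems with $\alpha,\eta$ fixed and $N\to\infty$. If $N\xi\to0$ in probability, then (3.4) and Markov's inequality show that the partition is recovered exactly with probability tending to one.

For a family $\mathcal P\subset\mathcal G(d,\alpha)$, define the minimax risks
$$R_n^{\rm class}=\inf\sup_{P\in\mathcal P}E\xi,\qquad R_N^{\rm clust}=\inf\sup_{P\in\mathcal P}E\mathcal L.$$
The infima are over randomized learners of size $n$ and randomized clustering rules for $N$ observations, respectively.

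**Corollary 1.** *With $C$ and $N_0$ depending only on $(\alpha,\eta)$, for every $d$, every $\mathcal P\subset\mathcal G(d,\alpha)$ and every $N\ge\max\{(1+\eta)n,N_0\}$,*
$$C^{-1}R^{\rm class}_{N-1}-\rho_N\ \le\ R_N^{\rm clust}\ \le\ C\,R_n^{\rm class}+C\rho_{N/2}.$$

The family may be a sparsity class, a factor model, or the set of rotations of a single mixture. In each case the supervised problem determines the error exponent of clustering, up to an arbitrarily small relative change in sample size, as long as the risk is well above the remainder. This includes the range near $1/N$ that governs exact recovery.

### 3.2. Distribution of the leakage and a stopping criterion

The difficulty in Theorem 1 is that a fold has only about $\eta N/3$ observations, while there are $K_0^N$ labelings. An exponential bound with a fixed rate is therefore not enough. Part (a) below provides an arbitrarily large rate. Part (b) provides relative accuracy for very small probabilities.

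**Theorem 3.** *Let the $k$ columns of $\mathbf X$ be independent draws from any Gaussian law in any dimension. Let $B$ be any Borel set, with probability $\beta$ under that law.*

(a) *For every $L\ge1$ and $\delta\in(0,1)$ there are $k_0\ge8$ and $\psi>0$, depending only on $(L,\delta)$, such that for $k=k_0$ and $\beta\ge\delta$,*
$$P\{\phi_B(\mathbf X)<\psi\}\le e^{-Lk}.$$

(b) *For every $\zeta>0$ and all $k$ larger than a constant depending only on $\zeta$,*
$$P\{|\phi_B(\mathbf X)-\beta|>\zeta\beta+a_k\}\le 1/16.$$

Both parts fail for the proportion of the $k$ observations that fall in $B$, since it is zero with probability $(1-\beta)^k$. Part (b) is a simple Gaussian analog of the theorem of Klartag and Regev (2011) on sampling a set by a random subspace, and it also uses hypercontractivity. Part (a) requires a different argument.

Part (a) yields (3.2). In particular, splitting a sample only when $\hat K\ge2$ is a test of the single Gaussian hypothesis with level at most $bK_0e^{-N}$. The chi-square criterion of Ahn, Lee, and Yoon (2012) is derived for spherical data and a split fixed in advance. The bound (3.2) holds for every covariance and accounts for the search over splits.

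The constants in Theorem 1 deteriorate very quickly as $\alpha\to0$. If sharpness is given up, the dependence is polynomial, so that $K$ may grow.

**Theorem 4.** *Suppose that $K\ge2$ is known, the learner takes values in $[K]$, and $N\ge n+4$. There is a classifier $\tilde f$, computed from the learner and the unlabeled data, such that for every $P\in\mathcal G(d,\alpha)$ with $K$ components,*
$$E\,\overline{\operatorname{err}}(\tilde f)\le C\alpha^{-6}\left\{(E\xi)^{1/2}+\left(\frac{n\log K}{N-n}\right)^{1/4}\right\},$$
*where $C$ is an absolute constant.*

## 4. Examples

In this section there are two equally likely classes, labeled $\pm1$. The first example shows how a short supervised calculation becomes a sharp clustering theorem. The learner is the centroid rule $\mathbf x\mapsto\operatorname{sign}(\hat{\boldsymbol\mu}'\mathbf x)$, where $\hat{\boldsymbol\mu}=n^{-1}\sum_i\ell_i\mathbf x_i$.

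**Corollary 2.** *Let the components be $\mathcal N_d(\pm\boldsymbol\mu,\boldsymbol\Sigma)$, with all parameters depending on $N$, and put $v_N=\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu+\operatorname{tr}(\boldsymbol\Sigma^2)/N$. Suppose that $\|\boldsymbol\Sigma\|_{\rm op}^2=o(Nv_N)$ and that, for a fixed $\kappa>0$,*
$$\|\boldsymbol\mu\|^4\ge(2+\kappa)\,v_N\log N.$$
*Then, for fixed $\eta<\kappa/2$ and $n=\lfloor N/(1+\eta)\rfloor$, the labeling $\hat{\boldsymbol\ell}$ recovers the partition exactly with probability tending to one.*

For $\boldsymbol\Sigma=\sigma^2\mathbf I_d$ this is the threshold that Ndaoud (2022) proved optimal. The corollary also allows, for instance, $N^{1/4}$ noise directions orthogonal to $\boldsymbol\mu$, each with variance $N^{1/4}\|\boldsymbol\mu\|^2$. The leading population principal components then carry no information about the clusters.

The second example shows that the extra observations cannot be dropped altogether. For $\mathbf w\ne\mathbf 0$, take the components
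$$\mathcal N_d\left(\pm\mathbf w/\|\mathbf w\|^2,\ \mathbf I_d-\mathbf{ww}'/\|\mathbf w\|^2\right). \tag{4.1}$$
Here $\mathbf w'\mathbf x=\ell$, so the populations themselves pile in the direction $\mathbf w$.

**Proposition 1.** *For the family* (4.1) *with $d=n\ge2$, we have $R_n^{\rm class}=0$ and $R_n^{\rm clust}\ge1/2-1/(2\sqrt n)$.*

## 5. Discussion

For Gaussian mixtures that can be classified accurately, the unlabeled sample contains nearly all the information that the labels provide. Both qualifications matter. Below the detection threshold for two spherical components, no clustering rule beats chance (Banks et al. (2018)), although the centroid rule does. Thus (3.1) cannot hold for all error levels. Normality cannot be weakened to log-concavity either. A standard bivariate normal law cut by an unknown line through the origin is a mixture of two log-concave laws. They are easy to classify with labels and impossible to identify without them.

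The method is not a practical algorithm, and the values of $1/\epsilon_0$ and $N_0$ produced by the proof are extremely large. A general polynomial-time conversion is unlikely, since applying it to linear discriminant analysis would close the computational gap conjectured by Davis, Díaz, and Wang (2021). Our results show that such a gap can only be computational. It remains open to find the largest possible $\epsilon_0$, and to decide which learners admit an efficient conversion.

## Appendix

We use the following bounds from Hoeffding (1963, Section 5). Let $U$ be the average of a symmetric $[0,1]$-valued function with mean $q$ over all $k$-subsets of $M$ independent, identically distributed observations. With $s=\lfloor M/k\rfloor$, the Chernoff bounds for a mean of $s$ Bernoulli$(q)$ variables apply to $U$. In particular,
$$P(U\ge q+t)\le e^{-2st^2},\qquad P(U\ge1/2)\le(4q)^{s/2}. \tag{A.1}$$
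Theorem 3 is used in the first proof and is established independently below.

**Proof of Theorem 1.** We first choose the constants. Put
$$\zeta=\eta/10,\qquad C_1=b(1+K_0+K_0^2),\qquad C_2=2C_1+3+\log(2/\alpha).$$
Take $k_1\ge3$ so large that, for all $k\ge k_1$, Theorem 3(b) applies and
$$\frac{C_1\log(3k^2)}{k^2}\le\frac{\alpha}{240bk},\qquad \frac{4b}{\alpha k^2}\le\min\left\{\frac\zeta3,\frac1{8k}\right\}. \tag{A.2}$$
Let $k(r)=\lceil8\log^3(1/r)\rceil$. Take $\delta\in(0,\zeta/2]$ so small that
$$k(r)\ge k_1\quad\text{and}\quad4r^{1/C_2}\le k(r)^{-2}\qquad\text{for }0<r\le\delta. \tag{A.3}$$
Let $k_0,\psi$ be given by Theorem 3(a) for this $\delta$ and $L=32b\alpha^{-2}(1+\log K_0)$. Finally, put
$$\epsilon_1=(\psi/4)(\alpha/2)^{k_0},\qquad\epsilon_0=\alpha\epsilon_1/2.$$

Throughout, $N$ is large in terms of these constants. In particular $|V|\ge N/(2b)$. In Steps 1–3, the probability for each pair $(\mathbf z,V)$ is computed given $\boldsymbol\ell$ and the observations outside $V$. Under this conditioning $f_{\mathbf z,V}$ is fixed, and the $\mathbf x_i$, $i\in V$, are independent with laws $P_{\ell_i}$.

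*Step 1. Admissible labelings do not cut components.* Fix $\mathbf z\in[K_0]^N$, $V$ and $j$ with $|V_j|\ge\alpha|V|/2$. Let $c(j)$ be a most frequent true label in $V_j$, and let $W=\{i\in V_j:\ell_i=c(j)\}$. Then $|W|\ge\alpha|V_j|\ge\alpha^2N/(4b)$.

Suppose that $P_{c(j)}(f_{\mathbf z,V}\ne j)\ge\delta$. By Theorem 3(a) and (A.1), the probability that at least half of the $k_0$-subsets of $W$ have leakage below $\psi$ is at most
$$(4e^{-Lk_0})^{|W|/(4k_0)}\le e^{-L|W|/8}\le(eK_0)^{-N}.$$
At least a fraction $(\alpha/2)^{k_0}$ of the $k_0$-subsets of $V_j$ lie in $W$. Outside the event just bounded, the average leakage in $V_j$ is therefore at least $2\epsilon_1$.

Take a union bound over $(\mathbf z,V,j)$. With probability at least $1-bK_0e^{-N}$, every $\tilde K$-admissible labeling, for every $\tilde K$, satisfies
$$P_{c(j)}(f_{\mathbf z,V}\ne j)<\delta\qquad\text{for all }V\text{ and all }j\in[\tilde K]. \tag{A.4}$$
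Since $\delta<1/2$, the map $j\mapsto c(j)$ is injective for each fold. Hence $\tilde K\le K$, which proves (3.2). If $\tilde K=K$, this map is a permutation $\sigma_V$ of $[K]$, and $\operatorname{err}(\sigma_V\circ f_{\mathbf z,V})<\delta$. Here and below, permutations of $[K]$ fix the remaining elements of $[K_0]$.

*Step 2. Accurate classifiers force accurate labelings.* A *candidate* is a pair $(\mathbf z,\sigma)$, where $\mathbf z\in[K]^N$ and $\sigma=(\sigma_V)$ assigns a permutation of $[K]$ to each fold. For a candidate put
$$r_V=\operatorname{err}(\sigma_V\circ f_{\mathbf z,V}),\qquad m(\mathbf z,\sigma)=\max_V\#\{i\in V:\sigma_V(z_i)\ne\ell_i\}.$$
The set $\mathcal Z_m$ of candidates with $m(\mathbf z,\sigma)\le m$ depends only on $\boldsymbol\ell$. For $1\le m\le N$,
$$|\mathcal Z_m|\le\{K!\,(eKN/m)^m\}^b\le(3N/m)^{C_1m}. \tag{A.5}$$

Fix an integer $m\in[\sqrt N,N]$, a candidate in $\mathcal Z_m$ and a fold $V$. Put $x=m/(3N)\le1/3$. If $r_V\le x^{C_2}$, then $\sigma_V\circ f_{\mathbf z,V}$ misclassifies each point of $V$ with probability at most $x^{C_2}/\alpha$. By the Chernoff bound, it misclassifies at least $m/2$ points with probability at most
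$$\left(\frac{2eNx^{C_2}}{\alpha m}\right)^{m/2}\le\left(\frac{2x^{C_2-1}}{\alpha}\right)^{m/2}\le x^{(C_1+1)m}.$$
By (A.5), the union of these events has probability at most $b\sum_{m\ge\sqrt N}3^{-m}$. Outside it, every candidate satisfies
$$\frac{m(\mathbf z,\sigma)}N\le\max\left\{N^{-1/2},\ 3\max_Vr_V^{1/C_2},\ 2\max_V\hat e_1(\mathbf z,V)\right\}. \tag{A.6}$$
Indeed, suppose the left side exceeds the first two terms, and take a fold with $m=m(\mathbf z,\sigma)$ wrong labels. The classifier is correct on more than $m/2$ of these points and so disagrees with $\mathbf z$ there. Thus $\hat e_1(\mathbf z,V)\ge m/(2N)$.

*Step 3. Near the truth, leakage estimates the error.* Except with probability exponentially small in $N$, the proportion of each class $c$ in each fold lies in $(1\pm\zeta/2)w_c$. Assume this holds. Fix $k\in[k_1,N^{1/5}]$, a candidate in $\mathcal Z_{N/k^2}$, a fold $V$ and $j\in[K]$. Put
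$$c=\sigma_V(j),\qquad W=\{i\in V:\ell_i=c\},\qquad\beta_j=P_c(f_{\mathbf z,V}\ne j).$$
Then $|W|\ge\alpha N/(4b)$.

Call a $k$-subset of $V$ *bad* if its leakage into $\{f_{\mathbf z,V}\ne j\}$ differs from $\beta_j$ by more than $\zeta\beta_j+a_k$. By Theorem 3(b) and (A.1), the probability that at least a quarter of the $k$-subsets of $W$ are bad is at most
$$\exp\{-|W|/(30k)\}\le\exp\{-\alpha N/(120bk)\}.$$
By (A.2) and (A.5), the union over all choices has probability at most $bK_0N\exp\{-\alpha N^{4/5}/(240b)\}$. We work outside this union.

We have $|V_j\triangle W|\le N/k^2\le\min\{\zeta/3,1/(8k)\}|W|$. Hence a uniform $k$-subset of either $V_j$ or $W$ lies in $V_j\cap W$ with probability at least $6/7$. The two uniform laws are therefore within $1/7$ in total variation. So fewer than half of the $k$-subsets of $V_j$ are bad, and their median leakage is within $\zeta\beta_j+a_k$ of $\beta_j$. Also $|V_j|/|V|\in(1\pm\zeta)w_c$. Since $r_V=\sum_jw_{\sigma_V(j)}\beta_j$, summing over $j$ gives
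$$(1-\zeta)^2r_V-a_k\le\hat e_k(\mathbf z,V)\le(1+\zeta)^2r_V+a_k\qquad\text{on }\mathcal Z_{N/k^2}. \tag{A.7}$$

*Step 4. The true labeling scores well.* Given the labeled data outside $V$, the variable $|V|\hat e_1(\boldsymbol\ell,V)$ is binomial. By Bernstein's inequality,
$$\hat e_1(\boldsymbol\ell,V)\le(1+\zeta)\operatorname{err}(f_{\boldsymbol\ell,V})+a_1$$
except with probability $\exp(-\zeta|V|a_1/3)$. By (A.1), except with probability exponentially small in $N$, the average leakage of the $k_0$-subsets of each true class $c$ in each fold is at most
$$P_c(f_{\boldsymbol\ell,V}\ne c)+\epsilon_1/2\le\xi^*/\alpha+\epsilon_1/2.$$
Thus $\boldsymbol\ell$ is $K$-admissible if $\xi^*\le\epsilon_0$. With identity permutations it belongs to every $\mathcal Z_m$, so (A.7) gives
$$S(\boldsymbol\ell)\le(1+\zeta)^2\xi^*. \tag{A.8}$$

*Step 5. Conclusion.* The exceptional events above have total probability at most $\rho_N$ for $N\ge N_0$. Outside them, suppose that $\xi^*\le\epsilon_0$. Steps 1 and 4 give $\hat K=K$. Step 1 also gives a candidate $(\hat{\mathbf z},\sigma)$ with $r:=\max_Vr_V<\delta$. It suffices to show that $r\le(1+\eta)\xi^*+\rho_N$.

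Suppose not. By (A.8), $S(\hat{\mathbf z})\le S(\boldsymbol\ell)\le r$, so $\hat e_1(\hat{\mathbf z},V)\le r+N^{-1/2}$ for every fold. Let $k=k(r)$. Since $r>\rho_N$, we have $k_1\le k\le8N^{3/16}+1\le N^{1/5}$. By (A.6) and (A.3),
$$m(\hat{\mathbf z},\sigma)/N\le4\max\{r^{1/C_2},N^{-1/2}\}\le k^{-2}.$$
Hence (A.7) applies to this candidate. Since $a_k\le r^2\le\zeta r/2$,
$$(1-3\zeta)r\le(1-\zeta)^2r-2a_k\le S(\hat{\mathbf z})\le(1+\zeta)^2\xi^*.$$
For $\zeta\le1/10$ we have $(1+\zeta)^2\le(1+10\zeta)(1-3\zeta)$. Therefore $r\le(1+\eta)\xi^*$, a contradiction. ∎

**Proof of Theorem 2.** The alignment of held-out fits follows a familiar pattern; see Gao et al. (2017). For large $N$, each run in Step 3 of the Summary uses at least $(1-\eta/4)N\ge(1+\eta/2)n$ observations, so Theorem 1 applies with $\eta/2$. Let $\xi^{**}$ be the largest value of $\xi^*$ among the runs. It is a maximum of at most $C$ variables distributed as $\xi$. Put $\epsilon_2=\min\{\epsilon_0(\alpha,\eta/2),\alpha/80\}$.

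Let $\bar f_s$ be the output of run $s$ composed with a permutation that attains $r_s=\overline{\operatorname{err}}(\hat f_s)$. It is independent of the labeled data in $U_1\cup U_s$. Put $\bar f_1=\bar f_2$ and $r_1=r_2$. By Theorem 1 and Hoeffding's inequality, there is an event $G$ with $P(G^c)\le C\rho_{N/2}$ on which:

- if $\xi^{**}\le\epsilon_2$, then $r_s\le(1+\eta)\xi^{**}+\rho_{N/2}\le\alpha/20$ for all $s$;
- each $\bar f_s$ with $r_s\le\alpha/20$ makes at most $\alpha|U_1|/10$ errors on $U_1$;
- each class has at least $\alpha|U_1|/2$ members in $U_1$.

On $G\cap\{\xi^{**}\le\epsilon_2\}$, the classifiers $\bar f_s$ and $\bar f_2$ disagree on at most $0.2\alpha|U_1|$ points of $U_1$. Composing $\bar f_s$ with a permutation that moves an element of $[K]$ produces at least $0.3\alpha|U_1|$ disagreements. The alignment is therefore correct on $[K]$, and
$$\mathcal L(\hat{\boldsymbol\ell})\le N^{-1}\sum_sM_s,\qquad M_s=\#\{i\in U_s:\bar f_s(\mathbf x_i)\ne\ell_i\}.$$

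Independence gives $E(M_s\mid\bar f_s)=|U_s|r_s$. For (3.4), take $\Omega=\{\xi^{**}\le\epsilon\}$ and use
$$M_s1_{\Omega\cap G}\le M_s1\{r_s\le(1+\eta)\epsilon+\rho_{N/2}\}.$$
For (3.3), let $I$ be the indicator of $G^c\cup\{\xi^{**}>\epsilon_2\}$. Then $\mathcal L(\hat{\boldsymbol\ell})\le N^{-1}\sum_sM_s+I$ and $r_s\le2\xi^{**}+\rho_{N/2}+I$. Take expectations, using $E\xi^{**}\le CE\xi$ and Markov's inequality. ∎

**Proof of Corollary 1.** The upper bound is (3.3). For the lower bound, take any clustering rule. Insert a test point at a uniformly random position among $N-1$ labeled points, and cluster all $N$ points. Then permute the cluster labels to fit the known labels best.

Under a permutation attaining $\mathcal L$, the test point is mislabeled with probability $E\mathcal L$. Suppose that $\mathcal L\le\alpha/8$ and each class has at least $\alpha N/2$ training points. This permutation then makes at most $\alpha N/8$ training errors. Composing it with one that moves an element of $[K]$ produces at least $3\alpha N/8$ training errors. The resulting learner therefore has risk at most $(1+8/\alpha)E\mathcal L+\rho_N$ for large $N$. ∎

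For Theorem 3 we need two lemmas. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. If $\mathbf X=\boldsymbol\mu\mathbf 1'+\boldsymbol\Sigma^{1/2}\mathbf G$, then $\mathbf{Xu}=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf{Gu}$ for $\mathbf u\in\mathbb S_k$. Taking preimages of sets, it suffices to prove Theorem 3 for $\gamma$. For the same reason, Lemma 1 holds for every Gaussian law.

**Lemma 1.** *Let $\gamma(A)=p$, let $\mathbf X\sim\gamma^4$, and let $\mathbf u$ be independent and uniform on $\mathbb S_4$. Then*
$$\Delta:=P(\mathbf x_1,\ldots,\mathbf x_4\in A,\ \mathbf{Xu}\notin A)\ge p^7(1-p)^2/400.$$

**Proof.** Assume $p>0$. We show that a small $\Delta$ would make $1_A$ close to a smooth function. Let $F=1_{A^4}$, let $\mathbf R$ be an independent Haar element of $\mathcal O_4$, and put
$$g(\mathbf x)=E\{F(\mathbf{XR})\mid\mathbf x_1=\mathbf x\},\qquad h=g/p^3.$$
The variables $F(\mathbf X)$ and $F(\mathbf{XR})$ have equal means, and each column of $\mathbf R$ is uniform on $\mathbb S_4$. Hence
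$$E|F(\mathbf{XR})-F(\mathbf X)|=2P\{F(\mathbf X)=1,\ F(\mathbf{XR})=0\}\le8\Delta.$$
Conditioning on $\mathbf x_1$ gives $\|h-1_A\|_1\le\kappa:=8\Delta/p^3$.

Let $g_m$ and $F_m$ be the components of degree $m$ in the Hermite expansions of $g$ and $F$. For unit vectors $\mathbf u,\mathbf v\in\mathbb R^4$, the function $\mathbf X\mapsto g_m(\mathbf{Xu})$ lies in the Hermite space of degree $m$, and Mehler's formula gives
$$E\{g_m(\mathbf{Xu})g_m(\mathbf{Xv})\}=(\mathbf u'\mathbf v)^m\|g_m\|_2^2.$$
The sphere $\mathbb S_4$ is two-dimensional, so for independent uniform $\mathbf u,\mathbf v\in\mathbb S_4$ the product $\mathbf u'\mathbf v$ is uniform on $[-1/2,1]$. Thus
$$\lambda_m:=E(\mathbf u'\mathbf v)^m=\frac23\cdot\frac{1-(-1/2)^{m+1}}{m+1}\le\frac1{m+1}.$$
By invariance and the Cauchy–Schwarz inequality,
$$\|g_m\|_2^2=E\{F(\mathbf{XR})g_m(\mathbf x_1)\}=E\{F(\mathbf X)\,E_{\mathbf u}g_m(\mathbf{Xu})\}\le\|F_m\|_2\,\lambda_m^{1/2}\|g_m\|_2.$$
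Therefore $\|\nabla g\|_2^2=\sum_mm\|g_m\|_2^2\le\|F\|_2^2=p^4$, and $\|\nabla h\|_2\le1/p$.

Let $H=\min\{1,\max(0,3h-1)\}$. Then $\|H-1_A\|_1\le3\kappa$. The gradient of $H$ vanishes almost everywhere outside $\{1/3<h<2/3\}$, a set of measure at most $3\kappa$. Hence $\|\nabla H\|_1\le3\sqrt{3\kappa}/p$. The Gaussian $L^1$ Poincaré inequality (Pisier (1986)) states that $E|H(\mathbf x_1)-H(\mathbf x_2)|\le\sqrt{\pi/2}\,\|\nabla H\|_1$. It follows that
$$2p(1-p)\le6\kappa+7\sqrt\kappa/p.$$
If $\kappa\le1$, this gives $\kappa\ge(2/13)^2p^4(1-p)^2$. The same bound is trivial if $\kappa>1$. Since $\Delta=p^3\kappa/8$, the lemma follows. ∎

For a law $\nu$ on $\mathbb R^d$, let $\mathcal T\nu$ be the law of $\mathbf{Xu}$ when $\mathbf X\sim\nu^4$ and $\mathbf u$ is independent and uniform on $\mathbb S_4$. Write $D$ for relative entropy.

**Lemma 2.** *For $L\ge1$ and $\delta\in(0,1)$ there is $\theta(L,\delta)>0$, not depending on $d$, such that $D(\nu\|\gamma)\le L$ and $\gamma(B)\ge\delta$ imply*
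$$\nu(B)+\|\mathcal T\nu-\nu\|_{\rm TV}\ge\theta(L,\delta).$$

**Proof.** Put
$$p=e^{-2L}/4,\qquad\kappa=p^7(\delta/2)^2/400,\qquad J=\lceil2/\kappa\rceil,\qquad t_0=1/2,\qquad t_{j+1}=\kappa t_j^4/4.$$
We show that $\theta=t_J$ works. The sets $A_j=\{d\nu/d\gamma>t_j\}$ increase with $j$. We have $\nu(A_0)\ge1/2$, and the data processing inequality gives $L\ge\nu(A_0)\log\{1/\gamma(A_0)\}-\log2$. Hence $\gamma(A_0)\ge p$. Choose $j<J$ with $\gamma(A_{j+1}\setminus A_j)\le\kappa/2$.

If $\gamma(A_j)>1-\delta/2$, then $\nu(B)\ge t_j\delta/2\ge t_{j+1}$. Otherwise Lemma 1 applies to $A_j$ with lower bound $\kappa$. Under $\gamma^4$ the vector $\mathbf{Xu}$ has law $\gamma$, so the event $\{\mathbf X\in A_j^4,\ \mathbf{Xu}\notin A_{j+1}\}$ has probability at least $\kappa/2$. Consequently
$$\mathcal T\nu(A_{j+1}^c)\ge t_j^4\kappa/2=2t_{j+1},\qquad\text{while}\qquad\nu(A_{j+1}^c)\le t_{j+1}.$$
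Thus $\|\mathcal T\nu-\nu\|_{\rm TV}\ge t_{j+1}$. ∎

**Proof of Theorem 3.** (a) We use the device of conditioning on a few variables to make the others nearly independent, as in Raghavendra and Tan (2012). Let $\theta=\theta(4L,\delta)$ and $\psi=\theta/4$. Take an integer $s>48L/\theta^2$, and let $k=k_0=8s$.

Suppose that $\mathcal E=\{\phi_B<\psi\}$ has $\gamma^k(\mathcal E)>e^{-Lk}$. Let $\mathbf X$ have the conditional law $Q=\gamma^k(\cdot\mid\mathcal E)$. This law is invariant under $\mathcal O_k$, so the columns are exchangeable. Let $\nu_j$ be the conditional law of $\mathbf x_{j+1}$ given $\mathbf x_1,\ldots,\mathbf x_j$, and put $D_j=E_QD(\nu_j\|\gamma)$. By the chain rule,
$$\sum_{j=0}^{k-1}D_j=\log\{1/\gamma^k(\mathcal E)\}<Lk.$$
By exchangeability, $D_{j+i}-D_j$ is the conditional mutual information between $\mathbf x_{j+i+1}$ and $(\mathbf x_{j+1},\ldots,\mathbf x_{j+i})$ given the first $j$ columns. Hence $D_j$ is nondecreasing, and $D_{4s}\le2L$. Some $j\in\{0,4,\ldots,4s-4\}$ therefore satisfies $D_{j+4}-D_j\le2L/s$.

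Let $\Lambda$ be the conditional law of $\mathbf Y=[\mathbf x_{j+1},\ldots,\mathbf x_{j+4}]$ given the first $j$ columns. Then
$$E_QD(\Lambda\|\nu_j^4)=\sum_{i=1}^3(D_{j+i}-D_j)\le6L/s.$$
The group $\mathcal O_k$ contains the matrices that apply an element of $\mathcal O_4$ to these four columns and fix the others. So $\mathbf{Yu}$, with $\mathbf u$ uniform on $\mathbb S_4$, has law $\nu_j$ under $\Lambda$. Under $\nu_j^4$ it has law $\mathcal T\nu_j$. Pinsker's and Jensen's inequalities give
$$E_Q\|\mathcal T\nu_j-\nu_j\|_{\rm TV}\le\sqrt{3L/s}<\theta/4.$$
Invariance also gives
$$E_Q\nu_j(B)=Q(\mathbf x_1\in B)=E_Q\phi_B(\mathbf X)<\theta/4.$$
On the other hand, $D(\nu_j\|\gamma)\le4L$ with probability at least $1/2$. By Lemma 2, the last two expectations add up to at least $\theta/2$. This is a contradiction.

(b) If $\beta\le a_k/16$, the deviation requires $\phi_B>a_k$, and Markov's inequality suffices. Otherwise $t:=2\log(1/\beta)\le2k^{1/3}+6\le\sqrt k$ for large $k$.

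Let $\omega=\mathbf u'\mathbf v$, where $\mathbf u,\mathbf v$ are independent and uniform on $\mathbb S_k$. Given $\mathbf u,\mathbf v$, the vectors $\mathbf{Xu},\mathbf{Xv}$ are standard Gaussian with correlation $\omega$. By hypercontractivity (Nelson (1973)), both lie in $B$ with probability at most $\beta^{2/(1+|\omega|)}\le\beta^2e^{t|\omega|}$.

We can write $\omega=1/k+(1-1/k)\omega_0$, where $\omega_0$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Hence $E\omega^2=1/k$. From $Ee^{y\omega_0}\le e^{y^2/\{2(k-1)\}}$ we get $Ee^{2t|\omega|}\le2e^{2t/k+2t^2/k}\le2e^4$. By the Cauchy–Schwarz inequality,
$$\frac{\operatorname{Var}\phi_B}{\beta^2}\le Ee^{t|\omega|}-1\le tE\left(|\omega|e^{t|\omega|}\right)\le\frac{11t}{\sqrt k}\le\frac{11(2k^{1/3}+6)}{\sqrt k}.$$
The right side tends to zero, so Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 4.** Let $\mathbf X$ consist of four independent draws from the mixture, and let $\mathbf u$ be independent and uniform on $\mathbb S_4$. Define
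$$Q_1(f)=P\{f(\mathbf x_1)=\cdots=f(\mathbf x_4)\ne f(\mathbf{Xu})\},\qquad Q_2(f)=\max_{j\in[K]}\{\alpha-P(f(\mathbf x)=j)\}_+.$$
Four correctly classified points with the same predicted label come from one component. Hence $Q_1(f)\le4\operatorname{err}(f)+\sum_cw_c^4P_c(f\ne c)\le5\operatorname{err}(f)$. Also $Q_2(f)\le\operatorname{err}(f)$.

Conversely, let $j(c)$ maximize $P_c(f=j)$, with maximum $p_c\ge1/K\ge\alpha$. Put $t=\sum_cw_c(1-p_c)$. Lemma 1 and Jensen's inequality give
$$Q_1(f)\ge\sum_cw_c^4p_c^7(1-p_c)^2/400\ge\alpha^{10}t^2/400.$$
If $c\mapsto j(c)$ is a bijection, then $\overline{\operatorname{err}}(f)\le t$. Otherwise some value of $f$ has probability at most $t$, and $t+Q_2(f)\ge\alpha$. In both cases,
$$\overline{\operatorname{err}}(f)\le\{t+Q_2(f)\}/\alpha\le21\alpha^{-6}\{Q_1(f)+Q_2(f)\}^{1/2}. \tag{A.9}$$

Train the learner on all $K^n$ labelings of the first $n$ observations. Estimate $Q_1$ and $Q_2$ from $\lfloor(N-n)/4\rfloor$ disjoint quadruples of the other observations, and let $\tilde f$ minimize the estimated sum. Hoeffding's maximal inequality for $(K+1)K^n$ averages gives
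$$E\{Q_1(\tilde f)+Q_2(\tilde f)\}\le6E\xi+C\{n\log K/(N-n)\}^{1/2}.$$
Now apply (A.9) and Jensen's inequality. ∎

**Proof of Corollary 2.** We have $\hat{\boldsymbol\mu}\sim\mathcal N_d(\boldsymbol\mu,\boldsymbol\Sigma/n)$ and $\xi=\Phi\{-\hat{\boldsymbol\mu}'\boldsymbol\mu/(\hat{\boldsymbol\mu}'\boldsymbol\Sigma\hat{\boldsymbol\mu})^{1/2}\}$. The variable $\hat{\boldsymbol\mu}'\boldsymbol\mu$ has mean $\|\boldsymbol\mu\|^2$ and variance $\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu/n=o(\|\boldsymbol\mu\|^4)$. The variable $\hat{\boldsymbol\mu}'\boldsymbol\Sigma\hat{\boldsymbol\mu}$ has mean
$$v=\boldsymbol\mu'\boldsymbol\Sigma\boldsymbol\mu+\operatorname{tr}(\boldsymbol\Sigma^2)/n\in[v_N,(N/n)v_N]$$
and variance at most $4\|\boldsymbol\Sigma\|_{\rm op}^2v/n=o(v^2)$. Hence, with probability tending to one,
$$\xi\le N^{-(2+\kappa)/(2+2\eta)+o(1)}=o(1/N).$$
Apply (3.4). ∎

**Proof of Proposition 1.** In an orthonormal basis starting with $\mathbf w/\|\mathbf w\|$, the data matrix is $\mathbf X=\operatorname{diag}(\|\mathbf w\|^{-1},1,\ldots,1)\mathbf G$. The first row of $\mathbf G$ is $\boldsymbol\ell'$, and its other entries are independent standard normal variables. So $\mathbf X$ is almost surely invertible, with $\|\mathbf X^{-1}\|_{\rm op}\le\max(1,\|\mathbf w\|)\|\mathbf G^{-1}\|_{\rm op}$. The labeled sample determines $\mathbf w=(\mathbf X')^{-1}\boldsymbol\ell$, so $R_n^{\rm class}=0$.

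For clustering, give $\mathbf w$ the prior density proportional to $\|\mathbf w\|^{-n}\exp\{-n/(2\|\mathbf w\|^2)\}$ on $\|\mathbf w\|\le M$. Given $\boldsymbol\ell$, the pair $(\mathbf w,\mathbf X)$ can be described as follows: take $\mathbf w$ uniform on this ball and an independent standard Gaussian matrix $\mathbf X$, and condition on $\mathbf X'\mathbf w=\boldsymbol\ell$. Here we use the version of the conditional law that is continuous in $\boldsymbol\ell\ne\mathbf 0$. The change of variables $\mathbf w\mapsto\mathbf X'\mathbf w$ shows that the density of $\mathbf X$ given $\boldsymbol\ell$ is proportional to
$$|\det\mathbf X|^{-1}\exp\{-\operatorname{tr}(\mathbf X'\mathbf X)/2\}\,1\{\|(\mathbf X')^{-1}\boldsymbol\ell\|\le M\},$$
with the same constant for all sign vectors $\boldsymbol\ell$.

The posterior law of $\boldsymbol\ell$ is therefore uniform whenever $\sqrt n\,\|\mathbf X^{-1}\|_{\rm op}\le M$. The prior density of $\|\mathbf w\|$ is proportional to $t^{-1}e^{-n/(2t^2)}$ on $(0,M]$. Thus $\|\mathbf w\|/M\to0$ in probability as $M\to\infty$ with $n$ fixed, and the posterior is uniform with probability tending to one. Against uniform labels, any labeling has expected loss $1/2-E|\sum_i\ell_i|/(2n)\ge1/2-1/(2\sqrt n)$. ∎
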